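# Asymptotically Sharp Convergence Rates for Metropolis Averaging in Intermittently Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order in the number $n$ of agents, the worst-case convergence rate of the Metropolis algorithm on bidirectional dynamic graphs that are connected only over windows of $B$ steps. This rate is
$$1-\frac{\pi^2/3+o(1)}{Bn^2},$$
uniformly in $B$. Hence no way of scheduling links within a window is asymptotically slower than switching on a path once per window. We also prove the explicit bound $1-2/(Bn^2)$ for all $n\ge2$ and $B\ge1$. Charron-Bost proved the bound $1-1/(4n^2)$ for graphs that are connected at every step.

The proof uses a decomposition that reduces a window to the connected components of its individual steps. The same decomposition gives a geometric bound for averaging algorithms with a constant Perron vector under connectivity over windows.

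## 1 Introduction

In networks of mobile or intermittently active devices, the links available at one instant rarely connect all the agents. Information still spreads, because links that appear at different times combine. For algorithms that compute an average by repeated local averaging, it is natural to ask how much this weaker form of connectivity slows down convergence. We answer this question, including the leading constant, for the Metropolis algorithm.

### 1.1 Network model and the Metropolis rule

There are $n\ge2$ agents, and their links at time $t\ge 1$ form a graph $\mathbb G(t)$ with a self-loop at each node. The dynamic graph is *$B$-connected* if, for every $k\ge0$, the union of the graphs in the *window* $\mathbb G(kB+1),\dots,\mathbb G(kB+B)$ is strongly connected.

An averaging algorithm computes $x(t)=A(t)x(t-1)$, where $A(t)$ is a stochastic matrix whose positive entries correspond to the links of $\mathbb G(t)$. When $x(t)$ tends to a constant vector $x^*$, the *convergence rate* is
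$$\varrho=\limsup_{t\to\infty}\|x(t)-x^*\|^{1/t}.$$

The *Metropolis algorithm* runs on bidirectional graphs. It gives an edge $ij$ with $i\ne j$ the weight $1/\max(d_i,d_j)$, and puts the remaining weight on the diagonal. As in [2], the current degree $d_i$ counts the self-loop. *Lazy Metropolis* uses the weights $1/(2\max(d_i-1,d_j-1))$.

### 1.2 Contribution

Charron-Bost [2, Proposition 20] proved that Metropolis satisfies $\varrho\le1-1/(4n^2)$ on bidirectional graphs with $B=1$. Our main result, Theorem 10, states that on every bidirectional $B$-connected dynamic graph,
$$\varrho\le 1-\frac{\max\{2,\ \pi^2/3-c\,n^{-1/6}\}}{Bn^2},$$
where $c$ is an absolute constant. The constant $\pi^2/3$ is optimal for every $B$ (Corollary 12). Under the same assumptions, Lazy Metropolis satisfies $\varrho\le1-1/(Bn^2)$; we do not claim that this last constant is optimal.

A window can contract far less than one step on its union graph (Section 6), so one cannot simply apply a spectral bound to that union. Instead, we bound the effect of one step on one connected component in terms of a concave *profile* (Section 3). We then show that the profiles of all components in a window fit under a single profile (Section 4).

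A window may rely on linearly many small components, so even a constant loss per component would change the leading term. We avoid this loss by testing each step against both its input and its output. The resulting boundary terms cancel exactly.

The decomposition is independent of the weights. It also extends the constant-Perron-vector method of [2, Theorem 13] to $B$-connected graphs, without assuming reversibility (Theorem 9).

**Related work.** Xiao, Boyd and Lall [10] proved that Metropolis converges under joint connectivity. Nedić, Olshevsky, Ozdaglar and Tsitsiklis [5] showed that doubly stochastic matrices with positive diagonal and positive entries at least $\eta$ reduce the variance by a factor $1-\eta/(2n^2)$ per window. For Metropolis this gives $\varrho\le1-1/(4Bn^3)$, the best published bound we know for general $B$. They obtained a quadratic bound for a different algorithm, whose weights depend on the agents' values.

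For Lazy Metropolis on a fixed connected graph, Olshevsky [7] derived the bound $1-1/(71n^2)$ from the hitting-time estimate of Nonaka et al. [6]. It was improved to $1-1/(8n^2)$, for $B=1$, in [2]. Shimizu and Shiraga [8] studied sequences of lazy reversible chains with a common stationary distribution, each chain being irreducible.

Sharp constants are known for related static problems. Fiedler [3] showed that the path minimizes algebraic connectivity. Zhu [12] and Abdi and Ghorbani [1] recently proved the Aldous–Fill conjecture on the relaxation time of regular graphs.

Several of our tools have classical sources. Comparison of potentials through decreasing rearrangements goes back to Talenti [9], and concave curves of partial sums were used for Markov chains by Lovász and Simonovits [4]. Bounding a product of operators by distributing a vector among its factors is in the spirit of the Xu–Zikatanov identity [11].

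## 2 Preliminaries on loads and profiles

### 2.1 Notation

Let $K$ be a finite set with positive masses $\mu_i$, and let $\langle v,u\rangle=\sum_i\mu_iv_iu_i$. All masses equal $1$, except in Section 4. We write $v^\downarrow$ for the nonincreasing rearrangement of $v$, viewed as a step function on $[0,\mu(K)]$, and set
$$F_v(r)=\int_0^r v^\downarrow .$$
The integral over $[0,r]$ of any other rearrangement of $v$ is at most $F_v(r)$.

A *load* on $K$ is a pair of vectors $(v,u)$ with $\langle v+u,\mathbf 1\rangle=0$. Its *profile* is $F=F_v+F_u$. This function is concave on $[0,\mu(K)]$ and vanishes at both ends. We extend it by zero and write $F^*=\max F$. Comparison with a triangle gives
$$\int F^2\ge \mu(K)\,(F^*)^2/3. \tag{1}$$

Suppose now that the masses are $1$ and $|K|=m$. Sums such as $\sum F$ run over the integers. By convexity $\sum F^2\ge\int F^2$, and summation by parts gives
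$$\sum F=\sum_{j=1}^m\Big(\frac{m+1}2-j\Big)\big(v_j^\downarrow+u_j^\downarrow\big). \tag{2}$$
For an integer $p\ge1$, let $F^{[p]}(k)=\max_{|l-k|\le p}F(l)$. This function is obtained by inserting a plateau of length $2p$ at the peak of $F$. It is therefore concave and nonnegative on $[-p,m+p]$, and by (1),
$$\sum F\,F^{[p]}\le\sum F^2+2p(F^*)^2\le\Big(1+\frac{6p}m\Big)\sum F^2 . \tag{3}$$

### 2.2 The cost of a load

Until the end of Section 3, $M$ is the Metropolis matrix of a connected bidirectional graph with $m\ge2$ nodes. We put $L=I-M$, write $L^+$ for its pseudoinverse, and set $\sigma_i=d_i-2\in[0,m-2]$. The unit vector at node $a$ is $\delta_a$.

**Lemma 1.** *The matrix $I+M$ is positive definite. For every $w$, the quantity $\langle w,(I+M)^{-1}w\rangle$ is at most $\frac12\sum_i d_iw_i^2$ and at most $\frac32\|w\|_1^2$.*

*Proof.* We have
$$\langle x,(I+M)x\rangle=2\sum_iM_{ii}x_i^2+\sum_{i<j}M_{ij}(x_i+x_j)^2 .$$
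Since $M_{ii}\ge1/d_i$, this is at least $\sum_i 2x_i^2/d_i$. Since $M_{jj}\ge M_{aj}$, it is also at least
$$2M_{aa}x_a^2+\sum_{j\ne a}M_{aj}\big((x_a+x_j)^2+2x_j^2\big)\ge\tfrac23x_a^2$$
for each $a$. The two claims follow by duality. ∎

The *cost* of a load is
$$W(v,u)=\langle v+u,L^+(v+u)\rangle+\langle v-u,(I+M)^{-1}(v-u)\rangle-\|v\|^2-\|u\|^2 .$$

**Lemma 2.** *If $(v,u)$ is a load and $y=Mx$, then*
$$2\langle v,x\rangle+2\langle u,y\rangle\le\|x\|^2-\|y\|^2+\tfrac12\big(\|v\|^2-\|u\|^2+W(v,u)\big).$$

*Proof.* Work in an orthonormal eigenbasis of $M$. Along $\mathbf 1$ we have $u=-v$, and the contributions to $W$ and to both sides vanish. For an eigenvalue $\lambda\in(-1,1)$, the corresponding coordinates satisfy
$$2(v+\lambda u)x-(1-\lambda^2)x^2\le\frac{(v+\lambda u)^2}{1-\lambda^2}=\frac{(v+u)^2}{2(1-\lambda)}+\frac{(v-u)^2}{2(1+\lambda)}-u^2 .$$
Summing over the basis proves the lemma. ∎

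Replacing $(v,u)$ by $(v-c\mathbf 1,u+c\mathbf 1)$ changes neither the profile nor the cost. Let $k\in\{1,\dots,m-1\}$ maximize $F$. Then $v_k^\downarrow+u_k^\downarrow\ge0\ge v_{k+1}^\downarrow+u_{k+1}^\downarrow$, so the intervals $[v_{k+1}^\downarrow,v_k^\downarrow]$ and $[-u_k^\downarrow,-u_{k+1}^\downarrow]$ meet.

After shifting by a common point $c$, both $v^\downarrow$ and $u^\downarrow$ are nonnegative up to index $k$ and nonpositive afterwards. We call such a load *aligned*. Its positive parts have total mass $F^*$, and so do its negative parts.

## 3 The cost of a single Metropolis step

### 3.1 Cuts and currents

Given a vector $z$, number the nodes so that $z_1\ge\dots\ge z_m$. The *cut* $k$, for $0<k<m$, has upper side $\{1,\dots,k\}$ and lower side $\{k+1,\dots,m\}$. Its *current* is
$$I_k=\sum_{i\le k<j}M_{ij}(z_i-z_j)=\sum_{i\le k}(Lz)_i .$$
We set $I_l=0$ for all other integers $l$.

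Fix a cut $k$. The *offset* of node $i$ is $\theta_i=z_i-z_{k+1}$ on the upper side and $\theta_i=z_k-z_i$ on the lower side. If $i$ is the $r$-th node of its side, counted from the cut, then
$$\theta_i\sum_{h\text{ on the other side}}M_{ih}\le I_k,\qquad J_i:=\sum_{h\text{ on the same side}}M_{ih}(\theta_h-\theta_i)_+\le I_{k\pm r}. \tag{4}$$
Here and below, the sign is $+$ on the lower side and $-$ on the upper side. We write $\Delta H(l)=2H(l)-H(l-1)-H(l+1)$.

**Lemma 3.** *Suppose that $\sum_i z_i=0$, that $H(0)=H(m)=0$, and that $\varphi=\Delta H$ is positive on $\{1,\dots,m-1\}$. Let $\kappa>0$. If $F_z\le\kappa H$ fails at some integer, then there is a cut $k$ such that every set $X$ of $j\ge1$ nodes on one side satisfies*
$$\sum_{i\in X}\theta_i>\kappa\sum_{l=0}^{j-1}(j-l)\,\varphi(k\pm l).$$

*Proof.* Let $k$ maximize $F_z/H$ on $\{1,\dots,m-1\}$, and let $\kappa'>\kappa$ be the maximum. The $j$ smallest offsets on the lower side have sum
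$$(j+1)F_z(k)-jF_z(k-1)-F_z(k+j).$$
This is at least $\kappa'$ times the same expression in $H$, and that expression equals $\sum_{l<j}(j-l)\varphi(k+l)$. The upper side is symmetric. ∎

In the interior of a path carrying a unit current, the offsets are $3,6,9,\dots$. The next lemma says that no graph spreads its nodes farther apart. For a set $X$ on one side of the cut, put $e(X)=\max_{i\in X}\sigma_i$ if $X$ is the entire side, and $e(X)=0$ otherwise.

**Lemma 4.** *Let $R\ge210$ be an integer. No cut $k$ satisfies all of the following conditions.*

1. *$I_l\le1$ whenever $|l-k|\le R$.*
2. *All offsets exceed $3$, and every set $X$ of $j$ nodes on one side, with $1\le j\le R$, satisfies $\sum_{i\in X}\theta_i>\frac32j(j+1)-e(X)$.*
3. *$\theta_i>d_i$ whenever $d_i>R$.*

*Proof.* Suppose that all three hold. Put $\tau_4=4$ and $\tau_d=7d/5$ for $5\le d\le R$. Call a node $i$ *close* if $4\le d_i\le R$ and $\theta_i\le\tau_{d_i}$. By (4), an endpoint of larger degree of any edge crossing the cut satisfies $3<\theta_i\le d_i$. It is therefore close.

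Choose a close node $i$ of maximum degree $d$, and write $\theta=\theta_i$. Every node $h$ with $d_h>d$ satisfies
$$\theta_h>d_h,\qquad\text{and}\qquad\theta_h>7d_h/5\ \text{ if } d_h\le R. \tag{5}$$
In particular, no crossing edge has an endpoint of degree greater than $d$. If $i$ has $c$ crossing edges, (4) thus gives $c\theta\le d$, and hence $c<d/3$.

Node $i$ is among the first $R-1$ nodes of its side. Otherwise those nodes would form a proper subset of the side with mean offset at most $7R/5$, contrary to condition 2. Hence $J_i\le1$. We shall show that $J_i>1$.

Let $X$ consist of $i$ and its neighbors on the same side, so that $j=|X|=d-c$. For $h\in X$ put $y_h=(\theta_h-\theta)_+$. Let $Y=\sum y_h$ and $Y'=Y-\max y_h$. Condition 2 gives
$$Y+e(X)>j\big(\tfrac32(j+1)-\theta\big),\qquad Y'>(j-1)\big(\tfrac32j-\theta\big).$$
For $d\ge5$ this yields the following strict lower bounds.

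| Case | Constraints | $Y+e(X)$ | $Y'$ |
|---|---|---|---|
| $c=0$ | $j=d,\ \theta\le7d/5$ | $d(d+15)/10$ | $d(d-1)/10$ |
| $c=1$ | $j=d-1,\ \theta\le d$ | $d(d-1)/2$ | $(d-2)(d-3)/2$ |
| $c\ge2$ | $j>2d/3,\ \theta\le d/2$ | $d(d+3)/3$ | $d(2d-3)/6$ |

The first row is the weakest, so its bounds hold in all three cases. For $d=4$ we have $j\in\{3,4\}$ and $\theta\le4$, so $Y+e(X)>6$ and $Y'>1$.

Suppose that $X$ is an entire side. A node of $X$ with degree greater than $d\ge|X|$ would have a crossing edge, which is impossible. Hence $e(X)\le d-2$ and $J_i=Y/d$. The bounds above give $Y>d$, as required.

Otherwise $e(X)=0$. We use the following fact. If $\psi$ is concave and nondecreasing, $\psi(0)=0$, and $0\le\alpha\le\beta$ satisfy $Y'\ge\alpha$ and $Y\ge\alpha+\beta$, then
$$\sum_h\psi(y_h)\ge\psi(\alpha)+\psi(\beta).$$
When $\max y_h\ge\beta$, this follows from subadditivity. When $\max y_h<\beta$, decrease the $y_h$ until their sum is $\alpha+\beta$. They are then majorized by $(\beta,\alpha,0,\dots,0)$, and concavity applies.

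For $d\ge16$, (5) gives $M_{ih}y_h\ge\psi(y_h)$ with $\psi(y)=y/(7d/5+y)$. Taking $\alpha=\beta=3d/2$ yields $J_i\ge30/29$.

For $d\le15$, we have $M_{ih}y_h\ge\psi(y_h)$ with
$$\psi(y)=\min\Big\{\frac yd,\ \frac{7y}{5(\tau_d+y)},\ \frac9{10}\Big\}.$$
The three terms cover the cases $d_h\le d$, $d<d_h\le R$ and $d_h>R$. In the last case we use $\theta\le21$ and $\theta_h>d_h>210$.

- If $5\le d\le15$, take $(\alpha,\beta)=(2d/5,8d/5)$. Then $J_i\ge\frac{14}{45}+\frac{56}{75}>1$.
- If $d=4$, take $(\alpha,\beta)=(1,5)$. Then $J_i\ge\frac14+\frac79>1$. ∎

### 3.2 A bound for all sizes

We first treat one source and one sink. The term $\sigma_a$ below will pay for the part of the cost that involves $(I+M)^{-1}$.

**Lemma 5.** *Let $a\ne b$, and let $z$ solve $Lz=\delta_a-\delta_b$ with $\sum_i z_i=\sigma_b-\sigma_a$. Then for every integer $0<l<m$,*
$$F_z(l)\le\tfrac32\,l(m-l)-\sigma_a .$$

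*Proof.* By the maximum principle, we can sort $z$ with $a$ first and $b$ last. Every cut then has current $1$. The vector $\xi=z+\sigma_a\delta_a-\sigma_b\delta_b$ has the same order and sum zero, and the claim is that $F_\xi(l)\le\frac32l(m-l)$.

Suppose that this fails. Lemma 3 with $\varphi=1$ gives a cut $k$ at which any $j$ nodes on one side have $\xi$-offsets of sum greater than $\frac32j(j+1)$.

Assume first that neither side is a single node with $\sigma>0$. The offsets of $z$ then equal those of $\xi$, except that those of $a$ and $b$ are smaller by $\sigma_a$ and $\sigma_b$. Since $a$ and $b$ are the farthest nodes on their sides, $z$ satisfies condition 2 of Lemma 4. Taking $R\ge\max(m,210)$ gives a contradiction.

By symmetry, the remaining case is $k=1$ and $\sigma_a>0$. Attach a new leaf to $a$ and give it the value $\xi_a+3=z_a+d_a+1$. In the Metropolis matrix of the enlarged graph, the new edge carries current $1$, and no old edge gains weight. So all currents are at most $1$.

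Consider the cut that isolates the new leaf, whose offset is $d_a+1>3$. The $j$ nearest old nodes have offsets of sum at least
$$3j+\sigma_a+\tfrac32j(j-1)>\tfrac32j(j+1),$$
with $\sigma_b$ to be subtracted if $j=m$. This contradicts Lemma 4 with $R\ge\max(m+1,210)$. ∎

**Proposition 6.** *Every load with profile $F$ satisfies $W\le3F^*\sum F$.*

*Proof.* If $F=0$, both vectors are constant and $W=0$. Otherwise we may assume that the load is aligned and $F^*=1$. Then $p=v_++u_+$ and $q=v_-+u_-$ are probability vectors with $p-q=v+u$. Define a bilinear form on pairs of vectors by
$$\Gamma(p,q;p',q')=\langle p-q,L^+(p'-q')\rangle+\frac12\sum_i\Big(\sigma_i(p_ip_i'+q_iq_i')+d_i(p_iq_i'+q_ip_i')\Big).$$
We have $v_i^2+u_i^2\le p_i^2+q_i^2$ and $-v_iu_i\le p_iq_i$. Lemma 1 therefore gives $W\le\Gamma(p,q;p,q)$. We prove that
$$\Gamma(p,q;p,q)\le3\sum F. \tag{6}$$

Decompose $v_+$ and $u_+$ into their level sets. This expresses $p$ as an average of vectors $\mathbf 1_S/s$, where $s=|S|$. In the same way, $q$ is an average of vectors $\mathbf 1_T/t$, where $t=|T|$. Alignment ensures that $s+t\le m$. By (2), $\sum F$ is the corresponding average of $m-(s+t)/2$.

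The pair $(p,q)$ is also an average of pairs $(\delta_a,\delta_b)$. By bilinearity, it suffices to show that if $Lz=\delta_a-\delta_b$ and $s+t\le m$, then
$$\frac{z(S)}s-\frac{z(T)}t+\frac{\sigma_a\mathbf 1_S(a)+d_b\mathbf 1_S(b)}{2s}+\frac{\sigma_b\mathbf 1_T(b)+d_a\mathbf 1_T(a)}{2t}\le\frac32(2m-s-t), \tag{7}$$
where $z(S)=\sum_{i\in S}z_i$. If $a=b$, the left side is at most $(m-1)(1/s+1/t)\le(m-s)+(m-t)$.

Let $a\ne b$, normalize $z$ as in Lemma 5, and put $r=m-s\ge1$. We claim that
$$z(S)+\frac{d_b}2\mathbf 1_S(b)\le\frac32sr-\sigma_a+\frac{s\,\sigma_b}{2r}. \tag{8}$$

- If $b\notin S$, this follows from Lemma 5.
- If $S=\{b\}$, then $z_b\le(\sigma_b-\sigma_a)/m$. Hence $z_b+\sigma_a+d_b/2\le m-2+m/2\le\frac32(m-1)$.
- If $b\in S$ and $s\ge2$, we use that $z_b$ is at most the mean of the $r+1$ smallest entries of $z$. This gives
$$z(S)\le F_z(s-1)+z_b\le\frac{rF_z(s-1)+\sigma_b-\sigma_a}{r+1}\le\frac32(s-1)r-\sigma_a+\frac{\sigma_b}{r+1}.$$
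 Since $0\le\sigma_b\le r+s-2$, we also have
$$\sigma_b\Big(\frac1{r+1}+\frac12-\frac s{2r}\Big)\le\frac{\sigma_b(r+2-s)}{2r}\le\frac r2\le\frac{3r}2-1 .$$
 Together with $d_b/2=\sigma_b/2+1$, these two estimates prove (8).

Divide (8) by $s$ and use $r\ge t$ to obtain
$$\frac{z(S)}s+\frac{d_b\mathbf 1_S(b)}{2s}\le\frac32(m-s)-\frac{\sigma_a}s+\frac{\sigma_b}{2t}.$$
Add the same inequality for $-z$ and $T$, with $a$ and $b$ exchanged. The remaining terms on the left of (7) are at most $\sigma_a/(2s)+\sigma_b/(2t)$, so all terms in $\sigma_a$ and $\sigma_b$ cancel. This proves (7). ∎

### 3.3 A bound for large graphs

**Proposition 7.** *There is an absolute constant $c_0$ such that, if $0<\varepsilon\le1/10$ and $m\ge26\varepsilon^{-5}$, every load with profile $F$ satisfies $W\le(3+c_0\varepsilon)\sum F^2$.*

*Proof.* Assume that the load is aligned and $F\ne0$. Put
$$z=L^+(v+u),\quad p=\lceil\varepsilon m\rceil,\quad\varphi=F^{[p]},\quad\kappa=3(1+\varepsilon)^2,\quad R=\lceil12\varepsilon^{-3}\rceil .$$
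Then $R\le\varepsilon p/2$, and the currents of $z$ satisfy $I_l\le F(l)\le\varphi(l)$. Let $H$ solve $\Delta H=\varphi$ with $H(0)=H(m)=0$. We claim that $F_z\le\kappa H$ on $\{0,\dots,m\}$.

Suppose not. Take the cut $k$ from Lemma 3, and rescale the load so that $\varphi(k)=1/(1+\varepsilon)$. Since $\varphi$ is concave and nonnegative on $[-p,m+p]$,
$$|\varphi(l)-\varphi(k)|\le\varphi(k)\,|l-k|/p\qquad(0\le l\le m).$$
This gives condition 1 of Lemma 4. It also gives condition 2, because $(1+\varepsilon)(1-\varepsilon/2)\ge1$. Finally, it shows that every current is at most $1/\varepsilon$.

If a side has at least $j$ nodes, concavity gives $\varphi(k\pm l)\ge\varphi(k)(1-l/j)$ for $0\le l\le j$. By Lemma 3, any $j$ of its offsets then have sum greater than $(1+\varepsilon)j^2$. Consequently, for every $r>0$,
$$\text{at most } r/(1+\varepsilon)\text{ nodes on a side have offset at most } r. \tag{9}$$

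Suppose that condition 3 fails. Choose $i$ of maximum degree $d>R$ with $\theta_i\le d$. All nodes $h$ of larger degree have $\theta_h>d_h$, so $M_{ih}\ge1/\max(d,\theta_h)$ for every neighbor $h$ of $i$. As in Lemma 4, the number $c$ of crossing edges at $i$ satisfies $c\theta_i\le d$ and $c<d/3$.

- If $\theta_i\le d/2$, then by (9), at least $d/15$ neighbors on the side of $i$ have offset above $3d/5$. Each contributes at least $1/10$ to $J_i$. So $J_i\ge d/150>1/\varepsilon$.
- If $\theta_i>d/2$, then $c\le1$. By (9), at least $\varepsilon d/3-1\ge\varepsilon d/4$ neighbors on that side have offset above $(1+\varepsilon/2)d$. Each contributes at least $\varepsilon/3$. So $J_i\ge\varepsilon^2d/12>1/\varepsilon$.

Both cases contradict (4). Hence condition 3 holds, which contradicts Lemma 4. The claim follows.

We now sum by parts over $0<l<m$, using $\Delta F\ge0$:
$$\langle v+u,z\rangle=\sum_lI_l(z_l-z_{l+1})\le\sum F\,\Delta F_z=\sum F_z\,\Delta F\le\kappa\sum H\,\Delta F=\kappa\sum F\varphi .$$
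By (3), this is at most $\kappa(1+12\varepsilon)\sum F^2$. Since $\|v-u\|_1\le2F^*$, Lemma 1 and (1) bound the second term of $W$ by $6(F^*)^2\le(18/m)\sum F^2$. ∎

## 4 Averaging algorithms with intermittent connectivity

In this section the masses $\mu_i>0$ are arbitrary.

### 4.1 Splitting a load over time

We say that nonempty subsets $C_1,\dots,C_N$ *connect* $K$ if the hypergraph they form on $K$ is connected. Vectors on a subset are extended by zero in inner products. Their profiles are computed on that subset.

**Lemma 8.** *Suppose that $C_1,\dots,C_N$ connect $K$, and let $(v,u)$ be a load on $K$ with profile $F$. There are loads $(v_e,u_e)$ on $C_e$, with profiles $F_e$, and real shifts $r_e$ with the following properties.*

*(a) If $x^0,\dots,x^N$ are vectors such that $x^e=x^{e-1}$ outside $C_e$, then*
$$\langle v,x^0\rangle+\langle u,x^N\rangle=\sum_e\big(\langle v_e,x^{e-1}\rangle+\langle u_e,x^e\rangle\big).$$

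*(b) $\sum_e(\|v_e\|^2-\|u_e\|^2)=\|v\|^2-\|u\|^2$.*

*(c) $\sum_eF_e(r-r_e)\le F(r)$ for all real $r$.*

*For unit masses, the shifts can be taken to be integers.*

*Proof.* We use induction on $N$. If $N=0$, then $K$ is a single point, $u=-v$, and all three statements hold.

Let $N\ge1$ and $C=C_N$. Let $K_1,\dots,K_q$ be the components of the hypergraph $C_1,\dots,C_{N-1}$ on $K$. Each of them meets $C$. Define $u^i$ on $K_i$ to equal $u$ outside $C$ and a constant $-s_i$ on $K_i\cap C$. Choose $s_i$ so that $(v|_{K_i},u^i)$ is a load, and call its profile $G_i$.

On $C$, let $v_N$ take the value $s_i$ on $K_i\cap C$, and let $u_N=u|_C$. This pair is a load because $(v,u)$ is one. Apply the induction hypothesis to each $K_i$. In (a) and (b), the terms involving the $s_i$ cancel, so both identities hold.

For (c), number the components so that $s_1\ge\dots\ge s_q$. Divide $[0,\mu(K)]$ into consecutive intervals of lengths $\mu(K_i)$, with left endpoints $a_i$. On the $i$-th interval, lay out $(v|_{K_i})^\downarrow$ and $(u^i)^\downarrow$. The latter equals $-s_i$ on a subinterval $U_i$ of length $\mu(K_i\cap C)$.

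Put $U=\bigcup_i U_i$, and let $\iota(r)$ be the length of $U\cap[0,r]$. On $U$, replace the values $-s_i$ by $u_N^\downarrow\circ\iota$. The two functions now laid out are rearrangements of $v$ and $u$. Since $v_N^\downarrow\circ\iota=s_i$ on $U_i$, integrating their sum gives
$$F(r)\ge\sum_iG_i(r-a_i)+F_N(\iota(r))\qquad(0\le r\le\mu(K)).$$

Let $j_0\in[0,\mu(C)]$ maximize $F_N$. Choose $r^\circ\in[0,\mu(K)]$ with $\iota(r^\circ)=j_0$, and put $r_N=r^\circ-j_0$. The function $\iota$ is nondecreasing and $1$-Lipschitz, so $\iota(r)$ lies between $j_0$ and $r-r_N$. As $F_N$ is unimodal,
$$F_N(\iota(r))\ge F_N(r-r_N).$$
Moreover $0\le r_N\le\mu(K)-\mu(C)$, so this translate vanishes outside $[0,\mu(K)]$. Applying (c) inductively to each $G_i$ completes the proof. For unit masses, all endpoints, as well as $j_0$ and $r^\circ$, can be chosen to be integers. ∎

### 4.2 Algorithms with a constant Perron vector

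Consider an execution satisfying the following assumptions.

- **A1.** The dynamic graph has self-loops and is $B$-connected.
- **A2.** One positive probability vector $\mu$ is stationary for every $A(t)$.

By A2 no state is transient, so $A(t)$ is block diagonal along the strongly connected components of $\mathbb G(t)$. We may therefore perform a step one component at a time. After omitting singletons, a window becomes a sequence of *events* $e=1,\dots,N$, in which a block $A_e$ acts on a set $C_e$ and takes $x^{e-1}$ to $x^e$. By A1, these sets connect the agents.

For a vector $x$ on $C_e$, we have
$$\|x\|^2-\|A_ex\|^2=\sum_{i,j\in C_e}\mu_i(A_e)_{ij}\big(x_j-(A_ex)_i\big)^2 .$$
Let $\mathcal R_e$ be the least constant such that $(\max x-\min x)^2$ is at most $\mathcal R_e$ times this quantity. Cauchy–Schwarz along a geodesic and its self-loops gives $\mathcal R_e\le2\operatorname{diam}(C_e)/\alpha_e$, where $\alpha_e$ is the least positive value of $\mu_i(A_e)_{ij}$.

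**Theorem 9.** *Assume A1 and A2, and suppose that $\mathcal R_e\le\omega\,\mu(C_e)$ for every event of the execution. Then consensus is achieved, with*
$$\varrho\le1-\frac{\pi^2}{6B\omega}.$$

*Proof.* The $\mu$-mean is preserved, and we take it to be zero. Let $x=x^0$ be the state at the start of a window. Apply Lemma 8 to the load $(x,0)$, whose profile is $F=F_x$. Put $D_e=\|x^{e-1}\|^2-\|x^e\|^2$.

For $S\subseteq C_e$, the vector $A_e\mathbf 1_S$ takes values in $[0,1]$ and has mass $\mu(S)$. Hence
$$\langle v_e,\mathbf 1_S\rangle+\langle u_e,A_e\mathbf 1_S\rangle\le F_e(\mu(S))\le F_e^* .$$
The left side vanishes for $S=C_e$. Integrating over the level sets of $x^{e-1}$ on $C_e$ thus bounds the $e$-th term of (a) by $F_e^*\sqrt{\mathcal R_eD_e}$. Cauchy–Schwarz, (1), (c) and Wirtinger's inequality now give
$$\|x\|^4\le\Big(\sum_eD_e\Big)\,3\omega\sum_e\int F_e^2\le\Big(\sum_eD_e\Big)\,3\omega\int_0^1F^2\le\Big(\sum_eD_e\Big)\frac{3\omega}{\pi^2}\|x\|^2 .$$
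So each window multiplies $\|x\|^2$ by at most $1-\pi^2/(3\omega)$. The norm never increases, and $(1-\gamma)^{1/(2B)}\le1-\gamma/(2B)$ for $\gamma\in[0,1]$. ∎

## 5 Metropolis and Lazy Metropolis algorithms

We return to unit masses.

**Theorem 10.** *There is an absolute constant $c$ with the following property. Let $n\ge2$, $B\ge1$, and*
$$\gamma_n=\max\{2,\ \pi^2/3-c\,n^{-1/6}\}.$$
*On every bidirectional $B$-connected dynamic graph, the Metropolis algorithm satisfies*
$$\|x(kB+B)-x^*\|^2\le\Big(1-\frac{2\gamma_n}{n^2}\Big)\|x(kB)-x^*\|^2\qquad(k\ge0),$$
*where every entry of $x^*$ is the average of the initial values. In particular,*
$$\varrho\le1-\frac{\gamma_n}{Bn^2}.$$

*Proof.* Assume $x^*=0$, and let $x=x(kB)$. Split the window into events as in Section 4.2. Each block is the Metropolis matrix of a connected graph. Apply Lemma 8 to $(x,0)$, put $F=F_x$, and let $W_e$ be the cost of $(v_e,u_e)$ for its block.

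Let $D=\|x(kB)\|^2-\|x(kB+B)\|^2$. Apply Lemma 2 to the loads $(\lambda v_e,\lambda u_e)$ and sum. By (a) and (b),
$$2\lambda\|x\|^2\le D+\frac{\lambda^2}2\Big(\|x\|^2+\sum_eW_e\Big).$$
For $\Lambda\ge0$, the choice $\lambda=2/(1+\Lambda)$ shows that
$$\sum_eW_e\le\Lambda\|x\|^2\quad\Longrightarrow\quad D\ge\frac{2}{1+\Lambda}\|x\|^2 . \tag{10}$$

*The explicit bound.* By (c), $F_e^*\le F^*$ and $\sum_e\sum F_e\le\sum F$. Proposition 6 therefore gives $\sum_eW_e\le3F^*\sum F$.

Let $l\in\{1,\dots,n-1\}$ maximize $F$. Put $\chi=\mathbf 1_{\{1,\dots,l\}}-(l/n)\mathbf 1$ and $g_j=(n+1)/2-j$. By (2),
$$F^*\sum F=\langle x^\downarrow,\chi\rangle\langle x^\downarrow,g\rangle\le\tfrac12\big(\|\chi\|\|g\|+\langle\chi,g\rangle\big)\|x\|^2 .$$
The coefficient on the right is the largest eigenvalue of $(\chi g^{\mathrm T}+g\chi^{\mathrm T})/2$. We have
$$\|\chi\|^2=\frac{l(n-l)}n,\qquad\|g\|^2=\frac{n(n^2-1)}{12},\qquad\langle\chi,g\rangle=\frac{l(n-l)}2 .$$
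Consequently,
$$3F^*\sum F\le\frac32\Big(\frac1{\sqrt{48}}+\frac18\Big)n^2\|x\|^2\le0.405\,n^2\|x\|^2 . \tag{11}$$
For $n\ge4$ this gives $1+\Lambda\le n^2/2$. For $n=3$, the exact values give $\Lambda=\sqrt3+3/2$, and again $1+\Lambda\le n^2/2$. In both cases (10) yields $D\ge4\|x\|^2/n^2$. For $n=2$, the first link produces exact consensus, so the same bound holds.

*The asymptotic bound.* Put $\varepsilon=2n^{-1/6}$ and $p=\lceil n^{5/6}\rceil$, so that $p\ge26\varepsilon^{-5}$. We may assume $\varepsilon\le1/10$, since enlarging $c$ covers smaller $n$. We claim that every event satisfies
$$W_e\le(3+c_0\varepsilon)\sum_jF_e(j-r_e)\,F^{[p]}(j). \tag{12}$$

If $|C_e|>p$, this follows from Proposition 7, because $F_e(j-r_e)\le F(j)\le F^{[p]}(j)$.

If $|C_e|\le p$, every $j$ in the support of $F_e(\cdot-r_e)$ is within distance $p$ of a peak of that function. By (c), $F_e^*\le F^{[p]}(j)$ for all such $j$. Proposition 6 then gives (12).

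Summing (12) and using (c) and (3), we obtain
$$\sum_eW_e\le(3+c_0\varepsilon)\Big(1+\frac{6p}n\Big)\sum F^2 .$$
Since $F(0)=F(n)=0$, the discrete Wirtinger inequality gives
$$4\sin^2\Big(\frac\pi{2n}\Big)\sum F^2\le\sum_{j=1}^n\big(F(j)-F(j-1)\big)^2=\|x\|^2 .$$
Thus (10) applies with $\Lambda=(3+O(n^{-1/6}))\,n^2/\pi^2$. This proves the bound on each window, and the bound on $\varrho$ follows as in Theorem 9. ∎

**Corollary 11.** *On every bidirectional $B$-connected dynamic graph with $n\ge2$ agents, Lazy Metropolis satisfies $\varrho\le1-1/(Bn^2)$.*

*Proof.* The case $n=2$ is immediate. Let $M'$ be the Lazy Metropolis matrix of a connected graph, and define its cost $W'$ in the same way as $W$. Lemma 2 and the reduction to aligned loads hold with the same proofs.

As quadratic forms, $I-M'\ge L/2$ and $M'\ge0$. For an aligned load with $F^*=1$, in the notation of Proposition 6, this gives
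$$W'\le2\langle p-q,L^+(p-q)\rangle+2\sum_ip_iq_i\le2\,\Gamma(p,q;p,q).$$
By (6) and homogeneity, every load satisfies $W'\le6F^*\sum F$. So (10) applies with $\Lambda=0.81n^2$, by (11). For $n\ge3$ we have $1+\Lambda\le n^2$, and the result follows. ∎

## 6 Two specific dynamic graphs

**Intermittent path.** Let $n\ge3$. Take $\mathbb G(t)$ to be the path when $B$ divides $t$, and to have only self-loops otherwise. The same schedule was used with a ring in [5].

Every edge of the path has Metropolis weight $1/3$. The second eigenvalue is therefore $\lambda=1-\frac43\sin^2(\pi/2n)$. Starting from its eigenvector gives
$$\varrho=\lambda^{1/B}\ge1+\frac{\ln\lambda}B=1-\frac{\pi^2/3+O(n^{-2})}{Bn^2}.$$
Together with Theorem 10, this determines the worst case to leading order.

**Corollary 12.** *Let $\varrho(n,B)$ be the supremum of the convergence rate of Metropolis over all initial values and all bidirectional $B$-connected dynamic graphs with $n$ agents. Uniformly in $B\ge1$,*
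$$Bn^2\big(1-\varrho(n,B)\big)=\frac{\pi^2}3+O(n^{-1/6})\qquad(n\to\infty).$$

**Swept star.** Give the leaves of a star the values $1,\dots,n-1$, and give its center the value $-1$. At time $k$, activate only the edge to leaf $k$. Its endpoints hold $k-2$ and $k$, and both move to $k-1$.

Over these $n-1$ steps, the squared distance to consensus falls by $2(n-1)$ from an initial value asymptotic to $n^3/12$. The relative decrease is $(24+o(1))/n^2$. The union graph is the star, whose Metropolis matrix has spectral gap $1/n$ for $n\ge3$. A window can thus contract less than its union graph by a factor of order $n$.
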